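# Unique games and small-set expansion below the logarithmic barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial-time algorithm that approximates the least violated weight of a unique game within a factor $O((\log N)^{3/4}(\log\log N)^{1/4})$, where $N$ is the number of variable–label pairs. If a $1-\varepsilon$ fraction of the weight is satisfiable, the algorithm also satisfies a $1-O(\sqrt\varepsilon\,(\log N\log\log N)^{1/4})$ fraction. For small-set expansion on $n$ vertices we obtain the same ratio, with $N=n$ and any size bound $s$, provided that the output may have $(1+\delta)s$ vertices for a fixed $\delta>0$. The best worst-case ratio previously published for either problem is logarithmic. The spreading-metric SDP for small-set expansion cannot give this improvement: along a sequence $n\to\infty$, its integrality gap is at least $c\sqrt{\log n\log(n/s)}/(\log\log n)^3$ whenever $32\le n/s\le n^{c/\log\log n}$.

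## 1 Introduction

Semidefinite programming splits a graph into two parts with a loss of $O(\sqrt{\log n})$ [2]. A recent construction of OpenAI [18] shows that this loss is nearly unavoidable for the standard relaxation. To isolate one part out of $k$, the known algorithms lose a further factor $\sqrt{\log k}$. For polynomially large $k$ the product is $\log n$, which linear programming already achieves. We show that the second factor need never exceed
$$\kappa(N)=(\log N\log\log N)^{1/4},$$
where $N$ is the number of vectors in the relaxation.

A *unique game* has $n$ variables, a label set $[k]$, and constraints with nonnegative weights summing to one. A constraint joins two distinct variables $u,v$ and carries a permutation $\pi$ of $[k]$. It is satisfied when $\pi$ maps the label of $u$ to the label of $v$.

**Theorem 1.1.** *There is a randomized polynomial-time algorithm with the following guarantee. Given a unique game whose best labeling violates weight $\varepsilon$, it finds a labeling that violates weight at most*
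$$C\kappa(N)\min\bigl\{\sqrt\varepsilon,\ \varepsilon\sqrt{\log N}\bigr\},\qquad N=nk .$$

For symmetric capacities $c_{xy}\ge0$ on $[n]$, let $c(\partial S)$ be the capacity leaving $S$. *Small-set expansion* with integer size bound $s$ asks for
$$\Phi_s=\min_{0<|S|\le s}\frac{c(\partial S)}{|S|}.$$
We say that vectors $z_x$ *satisfy the triangle inequalities* if squared Euclidean distance is a semimetric on these vectors together with the origin. Consider minimizing $\sum_{\{x,y\}}c_{xy}|z_x-z_y|^2$ over such vectors, subject to $\sum_x|z_x|^2=1$ and to one of the following two families of constraints:
$$\sum_y\langle z_x,z_y\rangle\le s|z_x|^2\qquad(x\in[n]),\tag{1.1}$$
$$\sum_y\bigl(|z_x|^2-|z_x-z_y|^2\bigr)_+\le s|z_x|^2\qquad(x\in[n]).\tag{1.2}$$
Write $\mathrm{SDP}_s$ for the value under (1.1), and $\mathrm{SPR}_s$ for the value under the *spreading constraints* (1.2). Normalized indicator vectors are feasible for both programs, so both values are at most $\Phi_s$.

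**Theorem 1.2.** *Fix $0<\delta\le1$. A randomized polynomial-time algorithm finds, for any capacities and any $s$, a nonempty set $S$ with $|S|\le(1+\delta)s$ and*
$$\frac{c(\partial S)}{|S|}\le C_\delta\,\kappa(n)\min\bigl\{\sqrt{\Delta\,\mathrm{SDP}_s},\ \sqrt{\log n}\;\mathrm{SDP}_s\bigr\},$$
*where $\Delta=\max_x\sum_yc_{xy}$.*

The choice of constraints matters. For the spreading relaxation, the two square-root losses do multiply.

**Theorem 1.3.** *There are absolute constants $c,C>0$ and infinitely many $n$ with the following property. For every integer $s$ with $32\le n/s\le n^{c/\log\log n}$, there are capacities on $[n]$ such that*
$$\Phi_{2s}\ge1,\qquad \mathrm{SPR}_s\le\frac{C(\log\log n)^3}{\sqrt{\log n\,\log(n/s)}} .$$
*For $s=\lfloor n/32\rfloor$ these capacities also satisfy $\mathrm{SDP}_s\le C(\log\log n)^3/\sqrt{\log n}$.*

The exponent of $\log n$ in the worst-case ratio $\Phi_{2s}/\mathrm{SDP}_s$ therefore lies between $1/2$ and $3/4$. We do not determine it.

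### 1.1 History and the large-alphabet obstacle

Khot introduced the Unique Games Conjecture [12]. Trevisan showed that a constant fraction of the constraints can be satisfied in polynomial time, for any alphabet, when $\varepsilon\le c/\log n$ [21]. Three guarantees on the violated weight followed:

- $O(\varepsilon\log n)$, by Gupta and Talwar [11];
- $O(\sqrt{\varepsilon\log k})$, by Charikar, Makarychev, and Makarychev [6];
- $O(\varepsilon\sqrt{\log n\log k})$, by Chlamtac, Makarychev, and Makarychev [8].

For fixed $k$, the second is optimal under the conjecture [13]. When $k=n^{\Theta(1)}$, all three need $\varepsilon=O(1/\log n)$ to be nontrivial, and the best ratio is $O(\log n)$. In that regime Theorem 1.1 is nontrivial up to $\varepsilon=c/\sqrt{\log n\log\log n}$, and its ratio is $(\log n)^{3/4+o(1)}$. It gives no improvement for small alphabets.

For small-set expansion, Räcke's tree decompositions give the ratio $O(\log n)$ with no violation of the size bound [19]. Raghavendra, Steurer, and Tetali used constraints of the form (1.1) to obtain a square-root guarantee with the factor $\sqrt{\log(n/s)}$ [20]. Bansal et al. used (1.2) to obtain the ratio $O_\delta(\sqrt{\log n\log(n/s)})$ with size $(1+\delta)s$ [3]. Theorem 1.3 shows that their analysis is tight up to $(\log\log n)^3$ in the stated range. For the related spreading relaxation of balanced $k$-partitioning, Krauthgamer, Naor, and Schwartz had proved an $\Omega(\log k)$ gap [14].

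Our starting point was the construction in [18]. Its vertices are parametrized by a Euclidean cube, where small sets have a larger isoperimetric ratio than halves. This gives Theorem 1.3, and it suggests that $\sqrt{\log n\log k}$ might be tight in general. However, (1.2) only asks that most pairs of vectors be far apart. Constraint (1.1), like orthogonality in a unique game, forces the vectors to have large *rank*. The rounding procedures of [3, 8] separate vectors two at a time, so they do not use the difference.

Arora, Barak, and Steurer showed, through traces of random walks, that large rank produces small nonexpanding sets [1]; see also [17]. They solve unique games by exhaustive search on pieces of low rank, in subexponential time. We use their trace method to build such pieces, and then round each piece in polynomial time. This requires control of the total cost of many successive localizations, which is the main new step.

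### 1.2 Proof strategy

**From Hölder to Lipschitz.** Section 2 moves each SDP direction slightly, so that Euclidean distances become at most $O(\sqrt{\log N})$ times the former squared distances. The rest of the algorithm does not use the triangle inequalities, so this factor is paid once.

**Short lists at the price of entropy.** Section 3 reweights the variable–label pairs until a constant fraction of the mass lies on lists of $e^{O(T)}$ labels per variable. While the lists are longer, orthogonality forces a heat semigroup to have large trace at time $T$. One of its kernels then lowers the entropy of the weights, at an energy cost of $O((\log\log N)/T)$ per unit of entropy. Only $\log N$ units are available. The boundary cost is therefore multiplied by $O(\sqrt{\log N\log\log N/T})$, however many steps are taken.

**One label from each list.** Section 4 separates the remaining labels by a Gaussian observation, which adds $O(\sqrt T)$ to this factor. The two terms balance at $T=\kappa(N)^2$. Section 5 deduces Theorems 1.1 and 1.2.

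**The spreading gap.** Section 6 combines the gradient estimate of [18] with Gaussian isoperimetry. No other section depends on [18].

**Conventions.** Logarithms are natural. We assume $N\ge16$, enlarging $N$ if necessary, and write $\kappa=\kappa(N)\ge1$. The letters $c,C$ without subscripts denote positive absolute constants. Sums over $\{x,y\}$ range over unordered pairs. We treat convex programs and real arithmetic as exact, as is customary; Remark 3.4 bounds the numbers that arise in the one iterative step.

## 2 Lipschitz approximation of the directions

The first lemma is a form of the single-scale embedding theorem that follows from the work of Arora, Rao, and Vazirani [2, 7, 16]. Maxima of a Gaussian process over metric balls also drive the proof of their theorem in [5]. We need a version in which every point moves only a little, so we give a direct proof.

**Lemma 2.1.** *Let $d$ be a semimetric on at most $N$ points, and let $e_x$ be Euclidean vectors with $|e_x-e_y|^2\le d(x,y)$. For every $\eta>0$ there are vectors $w_x$ with*
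$$|w_x-e_x|\le\eta,\qquad |w_x-w_y|\le L\,d(x,y),\qquad L=\sqrt{2\log N}/\eta .$$

*Proof.* For a standard Gaussian vector $g$, put
$$Y_x(g)=\max_y\bigl(\langle g,e_y\rangle-L\,d(x,y)\bigr),\qquad w_x=\mathbb E[g\,Y_x(g)].$$
The triangle inequality gives $|Y_x-Y_y|\le L\,d(x,y)$ for every $g$. Pairing $w_x-w_y$ with a unit vector proves the Lipschitz bound.

Let $y^*$ attain the maximum in $Y_x(g)$. Gaussian integration by parts gives $w_x=\mathbb E\nabla Y_x=\mathbb E\,e_{y^*}$. Let $M_x$ be the maximum of zero and the standard Gaussian variables $\langle g,e_y-e_x\rangle/|e_y-e_x|$, over $e_y\ne e_x$. Then $\mathbb EM_x\le\sqrt{2\log N}$. Comparing $y^*$ with the candidate $x$ gives
$$L|e_{y^*}-e_x|^2\le L\,d(x,y^*)\le\langle g,e_{y^*}-e_x\rangle\le M_x|e_{y^*}-e_x| .$$
Hence $|w_x-e_x|\le\mathbb EM_x/L\le\eta$. ∎

The conclusions are convex constraints on $w$, so such vectors can be found in polynomial time.

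We treat both problems in one setting. A *configuration* consists of a set $X$ with $|X|\le N$, capacities $c_{xy}\ge0$, a partition of $X$ into *fibers*, an integer $s\ge1$, and vectors $z_x$ that are not all zero. Put $a_x=|z_x|^2$ and $e_x=z_x/|z_x|$. If $z_x=0$, let $e_x$ be a unit vector in a new orthogonal direction. We require
$$\sum_{x\in F}\langle e_x,u\rangle^2\le s|u|^2\qquad\text{for every fiber }F\text{ and every vector }u.\tag{2.1}$$
For a family of vectors $w=(w_x)$, define
$$\operatorname{cost}(w)=\sum_{\{x,y\}}c_{xy}\bigl(|a_x-a_y|+\min\{a_x,a_y\}\,|w_x-w_y|\bigr).$$

**Lemma 2.2.** *Let $Q=\sum_{\{x,y\}}c_{xy}|z_x-z_y|^2$.*

1. *We have $\operatorname{cost}(e)\le3\bigl(Q\sum_xa_x\sum_yc_{xy}\bigr)^{1/2}$.*
2. *If the $z_x$ satisfy the triangle inequalities and $0<\eta\le1$, one can find $w$ with $|w_x-e_x|\le\eta$ for all $x$ and $\operatorname{cost}(w)\le C\eta^{-1}\sqrt{\log N}\,Q$.*

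*Proof.* Write $D_{xy}=|z_x-z_y|^2$. The identity
$$D_{xy}=(|z_x|-|z_y|)^2+|z_x||z_y|\,|e_x-e_y|^2$$
shows that the pair $\{x,y\}$ contributes at most $2c_{xy}(|z_x|+|z_y|)\sqrt{D_{xy}}$ to $\operatorname{cost}(e)$. Cauchy–Schwarz gives the first assertion.

For the second, set $w_x=e_x$ when $a_x=0$. On the other points use the Steinhaus transform
$$d(x,y)=\frac{16D_{xy}}{a_x+a_y+D_{xy}} .$$
This is a semimetric. Indeed, for any third point $v$,
$$d(x,y)\le\frac{16(D_{xv}+D_{vy})}{a_x+a_y+D_{xv}+D_{vy}}\le d(x,v)+d(v,y),$$
because $a_y+D_{vy}\ge a_v$ and $a_x+D_{xv}\ge a_v$. Since $D_{xy}\le a_x+a_y$, we also have
$$|e_x-e_y|^2\le\frac{4D_{xy}}{\max\{a_x,a_y\}}\le d(x,y).$$
Apply Lemma 2.1, and use $|a_x-a_y|\le D_{xy}$ and $\min\{a_x,a_y\}\,d(x,y)\le8D_{xy}$. ∎

## 3 Localization by entropy

Fix a configuration and vectors $w_x$ with $|w_x-e_x|\le1/40$. Let $\omega_x>0$ be weights that are constant on each fiber. In this section we normalize so that
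$$\sum_x\omega_xa_x=1,\qquad\operatorname{cost}(w)\le\tfrac14 .\tag{3.1}$$
The parameters are
$$\Lambda=\log N,\qquad T=\lceil\kappa^2\rceil,\qquad\gamma=\frac{4\log\Lambda}{T},\qquad K=15e^{32T}.$$
They satisfy $T\ge\log\Lambda$ and $\gamma\Lambda\le4\kappa^2$.

Given $\rho:X\to[0,\infty)$, call a point $x$ in a fiber $F$ *heavy* if $\rho_x\ge\rho(F)/(Ks)$, where $\rho(F)=\sum_{y\in F}\rho_y$. Otherwise call it *light*.

**Proposition 3.1 (Short lists).** *One can find in polynomial time a function $\rho\ge0$ with $\sum_x\omega_x\rho_x=1$ such that*
$$\sum_{\{x,y\}}c_{xy}|\rho_x-\rho_y|\le8\kappa,\qquad
\sum_{\{x,y\}}c_{xy}\min\{\rho_x,\rho_y\}\,|w_x-w_y|\le2,\tag{3.2}$$
*and*
$$\sum_{x\text{ heavy}}\omega_x\rho_x\ge\tfrac1{32}.\tag{3.3}$$

### 3.1 The potential

Put $b_{xy}=c_{xy}\min\{a_x,a_y\}$. Choose $\zeta>0$ with $\zeta\sum_{\{x,y\}}b_{xy}\le1/4$, and define
$$\ell_{xy}=|w_x-w_y|+\zeta,\qquad q_{xy}=\frac{b_{xy}}{\ell_{xy}},\qquad
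U_x=\sum_y\bigl(c_{xy}|a_x-a_y|+b_{xy}\ell_{xy}\bigr).$$
By (3.1), $\sum_xU_x\le1$.

A *state* is a function $f\ge0$ that vanishes where $a_x=0$ and satisfies $\sum_x\omega_xa_xf_x^2=1$. It determines the function $\rho_x=a_xf_x^2$ and the probability measure $\nu_x=\omega_x\rho_x$. Set
$$\mathcal E(f)=\sum_{\{x,y\}}q_{xy}(f_x-f_y)^2,\qquad U(f)=\sum_xU_xf_x^2,\qquad H(\nu)=-\sum_x\nu_x\log\nu_x,$$
and
$$J(f)=\mathcal E(f)+\gamma H(\nu)+\gamma\Lambda\,U(f).$$

We start from the indicator of $\{a_x>0\}$, for which $J\le2\gamma\Lambda$, and we only decrease $J$. All three terms are nonnegative. Every state encountered therefore satisfies
$$\mathcal E(f)\le8\kappa^2,\qquad U(f)\le2.\tag{3.4}$$

These bounds already imply (3.2). We have
$$c_{xy}|\rho_x-\rho_y|\le b_{xy}|f_x^2-f_y^2|+c_{xy}|a_x-a_y|(f_x^2+f_y^2).$$
By Cauchy–Schwarz, the first terms sum to at most $\sqrt{2\mathcal E(f)U(f)}\le6\kappa$. The second terms sum to at most $U(f)\le2$. Also $c_{xy}\min\{\rho_x,\rho_y\}\le b_{xy}(f_x^2+f_y^2)$, so the second sum in (3.2) is at most $U(f)$.

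It remains to decrease $J$ by a definite amount whenever (3.3) fails.

### 3.2 Long lists force a large trace

Fix a state that satisfies (3.4) and violates (3.3). On the support of $\nu$, consider the Dirichlet form
$$\mathcal E_f(\phi)=\sum_{\{x,y\}}q_{xy}f_xf_y\,|\phi_x-\phi_y|^2=\langle\phi,\mathcal L\phi\rangle_\nu .$$
Let $P_t=e^{-t\mathcal L}$. This is the transition matrix of the Markov chain with jump rates $q_{xy}f_xf_y/\nu_x$, which is reversible for $\nu$. Operators act coordinatewise on vector-valued functions, and $\|\cdot\|$ is the norm of $L_2(\nu)$.

Let $B$ be the set of light points with $\nu_x\ge1/(32N)$. Then $\nu(B)\ge15/16$. Define
$$Z(t)=\sum_{x\in B}P_{2t}(x,x).$$

**Lemma 3.2.** *We have $Z(T)\ge3$.*

*Proof.* The function $w$ has small energy:
$$\mathcal E_f(w)\le\sum_{\{x,y\}}b_{xy}\ell_{xy}\frac{f_x^2+f_y^2}{2}\le\frac{U(f)}2\le1 .$$
If $\Pi$ is the spectral projection of $\mathcal L$ for $[0,16]$, it follows that $\|w-\Pi w\|\le1/4$. Put $u_x=e_x\mathbf 1_B(x)$. Since $\|w\|\ge39/40$ and $\|u-w\|\le1/4+1/40$, we obtain $\|\Pi u\|\ge9/20$. Therefore
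$$\langle u,P_{2T}u\rangle_\nu\ge\tfrac15e^{-32T}.\tag{3.5}$$

The left side equals $\operatorname{tr}(AG)$ for the positive semidefinite matrices, indexed by $B$, with entries
$$A_{xy}=\sqrt{\nu_x/\nu_y}\,P_{2T}(x,y),\qquad G_{xy}=\sqrt{\nu_x\nu_y}\,\langle e_x,e_y\rangle .$$
Because $\omega$ is constant on fibers, a light point of $F$ has $\nu_x<\nu(F)/(Ks)$. Hence (2.1) gives
$$\|G\|_{\rm op}=\Bigl\|\sum_{x\in B}\nu_xe_xe_x^{\mathsf T}\Bigr\|_{\rm op}\le\sum_F\frac{\nu(F)}{Ks}\cdot s=\frac1K .$$
Thus $\operatorname{tr}(AG)\le\operatorname{tr}(A)/K=Z(T)/K$. Comparison with (3.5) proves the lemma. ∎

For $\phi\ge0$ with $\|\phi\|=1$, write $\operatorname{Ent}(\phi^2)=\sum_x\nu_x\phi_x^2\log\phi_x^2$. A logarithmic Sobolev inequality bounds the trace of the heat semigroup [10]. The next lemma is a constructive contrapositive of this principle.

**Lemma 3.3.** *One can find a function $\phi$ with $0\le\phi\le32N$, $\|\phi\|=1$, and*
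$$\gamma\operatorname{Ent}(\phi^2)-2\mathcal E_f(\phi)\ge\gamma/2 .\tag{3.6}$$

*Proof.* The function $Z$ is a nonnegative combination of nonincreasing exponentials. So $R=\log Z$ is convex and nonincreasing, with $R(0)\le\Lambda$ and $R(T)\ge1$. Some integer $t\in[1,T]$ therefore satisfies
$$\log\frac{R(t-1)}{R(t)}\le\frac{\log\Lambda}{T}\le1 .$$
Convexity and the inequality $e^v-1\le2v$ on $[0,1]$ give
$$-R'(t)\le R(t-1)-R(t)\le\frac\gamma2R(t).\tag{3.7}$$

For $x\in B$, let
$$h^x(y)=\frac{P_t(x,y)}{\nu_y}=\frac{P_t(y,x)}{\nu_x}.$$
This function takes values in $[0,32N]$ and has mean one under $\nu$. In particular $\|h^x\|\ge1$. Reversibility gives
$$Z(t)=\sum_{x\in B}\nu_x\|h^x\|^2,\qquad Z'(t)=-2\sum_{x\in B}\nu_x\mathcal E_f(h^x).$$
Put $\phi^x=h^x/\|h^x\|$, and let $\sigma_x=\nu_x\|h^x\|^2/Z(t)$, a probability distribution on $B$. Then
$$\sum_{x\in B}\sigma_x\cdot2\mathcal E_f(\phi^x)=-R'(t).\tag{3.8}$$

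Jensen's inequality for the probability measure $(\phi^x)^2\nu$ gives
$$\operatorname{Ent}\bigl((\phi^x)^2\bigr)\ge-2\log\sum_y\nu_y\phi^x(y)=\log\|h^x\|^2 .$$
Consequently
$$\sum_{x\in B}\sigma_x\operatorname{Ent}\bigl((\phi^x)^2\bigr)\ge R(t)+\sum_{x\in B}\sigma_x\log\frac{\sigma_x}{\nu_x}\ge R(t).\tag{3.9}$$
By (3.7)–(3.9), the $\sigma$-average of the left side of (3.6) is at least $\gamma R(t)/2\ge\gamma/2$. We find $\phi$ by trying the at most $TN$ pairs $(t,x)$. ∎

### 3.3 Decreasing the potential

*Proof of Proposition 3.1.* Suppose that (3.3) fails for the current state $f$. Take $\phi$ from Lemma 3.3, extended by zero outside the support of $\nu$. Put
$$p=\frac1{2(32N)^2},\qquad\chi_1=\sqrt p\,\phi,\qquad\chi_0=\sqrt{1-\chi_1^2}.$$
Both $f_1=f\chi_1/\sqrt p$ and $f_0=f\chi_0/\sqrt{1-p}$ are states. Their measures satisfy $\nu=p\nu_1+(1-p)\nu_0$. We average each term of $J$ with the weights $p$ and $1-p$.

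The average of $U$ is exactly $U(f)$.

For the energy we use the discrete form of the IMS localization formula [9]. Since $\chi_0^2+\chi_1^2=1$,
$$\sum_{i=0}^1\bigl(f_x\chi_i(x)-f_y\chi_i(y)\bigr)^2=(f_x-f_y)^2+f_xf_y\sum_{i=0}^1\bigl(\chi_i(x)-\chi_i(y)\bigr)^2 .$$
The bound $\chi_1^2\le1/2$ implies $|\chi_0(x)-\chi_0(y)|\le|\chi_1(x)-\chi_1(y)|$. Hence
$$p\mathcal E(f_1)+(1-p)\mathcal E(f_0)\le\mathcal E(f)+2p\,\mathcal E_f(\phi).$$

For the entropy, with $\mathrm{KL}$ denoting relative entropy,
$$H(\nu)-pH(\nu_1)-(1-p)H(\nu_0)=p\,\mathrm{KL}(\nu_1\|\nu)+(1-p)\,\mathrm{KL}(\nu_0\|\nu)\ge p\operatorname{Ent}(\phi^2).$$

Together with (3.6), these estimates give
$$pJ(f_1)+(1-p)J(f_0)\le J(f)-p\gamma/2 .$$
Replace $f$ by whichever of $f_0,f_1$ has the smaller potential. Since $0\le J\le2\gamma\Lambda$, the process stops after at most $4\Lambda/p=O(N^2\log N)$ steps. At that point (3.3) holds, and (3.2) follows from (3.4). ∎

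**Remark 3.4.** After each step one may replace $f^2$ by $(1-\xi)f^2+\xi$ on $\{a_x>0\}$, with $\xi=cN^{-3}$. This does not increase $\mathcal E$. It increases $J$ by $O(\gamma\xi\log(N/\xi))$, which is at most $p\gamma/4$ for small $c$. The values of $f$ then stay above $\sqrt\xi$, so polynomial precision suffices throughout.

## 4 Separating the remaining labels

Fix $0<\delta\le1$ and put $\eta=\delta/40$. For $r:X\to[0,\infty)$ and a fiber $F$, let $\tau_F$ be the $(\lfloor(1+\delta)s\rfloor+1)$-th largest value of $r$ on $F$, counted with multiplicity. If $F$ has too few points, put $\tau_F=0$. Define
$$\hat r_x=(r_x-\tau_F)_+\qquad(x\in F).$$
The support of $\hat r$ has at most $(1+\delta)s$ points in each fiber.

**Proposition 4.1 (Rounding).** *Let a configuration be given, with positive weights $\omega$ that are constant on fibers, and put $M=\sum_x\omega_xa_x$. Suppose that $|w_x-e_x|\le\eta$ for all $x$, and that $\operatorname{cost}(w)\le W$ with $W>0$. In randomized polynomial time one can find $r\ge0$ with $\hat r\ne0$ and*
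$$\sum_{\{x,y\}}c_{xy}|r_x-r_y|\le C_\delta\,\kappa\,\frac WM\sum_x\omega_x\hat r_x .\tag{4.1}$$

The proof represents vectors by shifted Gaussian measures, as in [4]. This plays the role of the orthogonal separators of [8], but it only has to resolve lists of length $Ks$.

*Proof.* Divide $\omega$ by $M$ and the capacities by $4W$, so that (3.1) holds. Take $\rho$ from Proposition 3.1 and put $\nu_x=\omega_x\rho_x$. Define $\beta>0$ by
$$e^{-\eta^2\beta^2/2}=\xi:=\frac{\delta}{6K},$$
so that $\beta\le C_\delta\kappa$. For a standard Gaussian vector $g$, let
$$L_x(g)=\exp\bigl(\beta\langle g,w_x\rangle-\beta^2|w_x|^2/2\bigr),\qquad r_x=\rho_xL_x(g).$$
Here $L_x$ is the density, relative to the standard Gaussian measure, of its translate by $\beta w_x$. Pinsker's inequality gives $\mathbb E|L_x-L_y|\le\beta|w_x-w_y|$. By (3.2),
$$\mathbb E\sum_{\{x,y\}}c_{xy}|r_x-r_y|\le8\kappa+2\beta .\tag{4.2}$$

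Fix a heavy point $x$ in a fiber $F$. Call $y\in F$ *near* if $\langle e_x,e_y\rangle\ge1-4\eta$, and *far* otherwise. By (2.1), the number of near points is at most $s/(1-4\eta)^2\le(1+\delta/2)s$. If $\tau_F>0$, at least $\delta s/2$ far points must therefore have $r_y\ge\tau_F$. In all cases,
$$\tau_F\le\frac2{\delta s}\sum_{y\text{ far}}r_y .\tag{4.3}$$

Let $A$ be the event $\langle g,e_x\rangle\ge(1-2\eta)\beta$. We have $\langle w_x,e_x\rangle\ge1-\eta$, and $\langle w_y,e_x\rangle\le1-3\eta$ for far $y$. The Gaussian tail bound gives
$$\mathbb E[L_x\mathbf 1_A]\ge1-\xi,\qquad\mathbb E[L_y\mathbf 1_A]\le\xi\quad(y\text{ far}).$$
Using (4.3) and $\rho(F)\le Ks\rho_x$, we obtain
$$\mathbb E\,\hat r_x\ge\mathbb E\bigl[(r_x-\tau_F)\mathbf 1_A\bigr]\ge\rho_x\Bigl(1-\xi-\frac{2K\xi}\delta\Bigr)\ge\frac{\rho_x}2 .$$
Summing over heavy points and applying (3.3) gives
$$\mathbb E\sum_x\omega_x\hat r_x\ge\tfrac1{64}.\tag{4.4}$$

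To find a good outcome efficiently, choose $x_0$ according to $\nu$, and draw $g$ from the Gaussian measure centered at $\beta w_{x_0}$. This law has density $\Sigma(g)=\sum_x\omega_xr_x$. Output $r/\Sigma$. The quantities in (4.2) and (4.4) are positively homogeneous in $r$, so both expectations are unchanged.

The quantity in (4.4) now lies in $[0,1]$, so it is at least $1/128$ with probability at least $1/128$. The quantity in (4.2) exceeds $256(8\kappa+2\beta)$ with probability at most $1/256$. Hence (4.1) holds, with $\hat r\ne0$, with probability at least $1/256$. The condition can be checked, and we repeat until it holds. ∎

## 5 The two algorithms

We use the usual threshold argument. If $h\ge0$ is nonzero, integration over $t\ge0$ shows that some nonempty level set $S=\{h>t\}$ satisfies
$$\frac{c(\partial S)}{\omega(S)}\le\frac{\sum_{\{x,y\}}c_{xy}|h_x-h_y|}{\sum_x\omega_xh_x}.\tag{5.1}$$
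In both proofs below, $w$ is the cheaper of the two families given by Lemma 2.2, and $W=\operatorname{cost}(w)$. If this cost is zero, we instead take $W>0$ so small that the resulting bound forces the objective to be zero.

*Proof of Theorem 1.2.* Take an optimal solution for $\mathrm{SDP}_s$, with $X=[n]$ as a single fiber and $\omega\equiv1$. The triangle inequalities through the origin give $\langle z_x,z_y\rangle\ge0$. On the nonzero vectors, (1.1) reads
$$\sum_y\langle e_x,e_y\rangle\,|z_y|\le s|z_x| .$$
By the Schur test, the Gram matrix of the $e_x$ has norm at most $s$. This is (2.1).

Lemma 2.2 gives
$$\operatorname{cost}(w)\le C_\delta\min\bigl\{\sqrt{\Delta\,\mathrm{SDP}_s},\ \sqrt{\log n}\,\mathrm{SDP}_s\bigr\}.$$
Apply Proposition 4.1, with $M=1$. There is only one threshold $\tau_F$, so $|\hat r_x-\hat r_y|\le|r_x-r_y|$. Inequality (5.1) for $h=\hat r$ gives the required set. ∎

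*Proof of Theorem 1.1.* Let $X$ be the set of pairs $(u,i)$ of a variable and a label, with one fiber for each variable. For every constraint $(u,v,\pi)$ and every label $i$, add the weight of the constraint to the capacity between $(u,i)$ and $(v,\pi(i))$.

Minimize $Q=\sum_{\{x,y\}}c_{xy}|z_x-z_y|^2$ over vectors that satisfy the triangle inequalities and
$$\sum_i|z_{u,i}|^2=1,\qquad\langle z_{u,i},z_{u,j}\rangle=0\quad(i\ne j).$$
An optimal labeling gives a feasible solution with $Q=2\varepsilon$. Orthogonality gives (2.1) with $s=1$, and $\sum_xa_x\sum_yc_{xy}=2$. Take $\delta=1/2$. Lemma 2.2 yields
$$\operatorname{cost}(w)\le C\min\bigl\{\sqrt\varepsilon,\ \varepsilon\sqrt{\log N}\bigr\}.$$

Let $W_u$ be the part of $\operatorname{cost}(w)$ that comes from constraints at $u$. Give the fiber of $u$ the weight $\omega_u=W_u+W/n$. Then $\sum_u\omega_u\le3W$.

We label the variables in rounds. In each round, restrict the configuration to the set $V'$ of unlabeled variables. The restricted cost of $w$ is at most $M=\sum_{u\in V'}\omega_u$. Proposition 4.1, with $M$ as the cost bound, gives a function $r$ such that $\hat r$ has at most one nonzero entry in each fiber.

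Consider a constraint $(u,v,\pi)$ inside $V'$. Order statistics are $1$-Lipschitz in the maximum norm, so
$$|\tau_u-\tau_v|\le\max_i|r_{u,i}-r_{v,\pi(i)}| .$$
At most two labels $i$ have $\hat r_{u,i}\ne\hat r_{v,\pi(i)}$. Therefore
$$\sum_i|\hat r_{u,i}-\hat r_{v,\pi(i)}|\le3\sum_i|r_{u,i}-r_{v,\pi(i)}| .$$
By (4.1) and (5.1), some nonempty level set $S$ of $\hat r$ has $c(\partial S)\le C\kappa\,\omega(S)$ in the restricted instance. Assign the label $i$ to $u$ for each $(u,i)\in S$, and remove these variables from $V'$.

After at most $n$ rounds every variable is labeled. Take a violated constraint, and consider the first round in which one of its endpoints is labeled. The constraint belongs to that round's instance and contributes at least its weight to $c(\partial S)$. The total violated weight is therefore at most $C\kappa\sum_u\omega_u\le3C\kappa W$. ∎

## 6 The spreading relaxation

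We use the following result of [18]. Its first two parts are contained in Proposition 4.2 there. The third consists of the estimates (5.5) and (5.15) in the proof of Proposition 5.1 there. Let $\Omega=(-1,1)^m$, with the uniform probability measure.

**Proposition 6.1 (OpenAI [18]).** *There is an absolute constant $c_*>0$ such that, for every sufficiently large $m$, there are a finite set $V$, a semimetric $d$ on $V$ that is a squared Hilbert distance, and a map $v_1:\Omega\to V$, defined almost everywhere, with these properties.*

1. *$|V|\le\exp(Cm\log m)$ and $\operatorname{diam}(V,d)\le Cm$.*
2. *$\bigl|d(v_1(\theta),v_1(\theta'))-c_*\sqrt m\,|\theta-\theta'|\bigr|\le Cm^{-8}$.*
3. *If $F:V\to\ell_1^D$ satisfies $\|F(v)-F(v')\|_1\le d(v,v')$, there is a smooth map $H:\mathbb R^m\to\mathbb R^D$ such that, almost everywhere on $\Omega$,*
$$\|H(\theta)-F(v_1(\theta))\|_1\le\frac Cm,\qquad\sum_{j=1}^D|\nabla H_j(\theta)|\le C\sqrt m\,(\log m)^{5/2}.$$

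Let $\lambda$ be the distribution of $v_1(\theta)$. For maps whose coordinates have small support, the gradient estimate gives an extra factor.

**Lemma 6.2.** *Let $0<\alpha\le1/32$, and let $F$ be as in part 3. Suppose that each coordinate of $F$ is nonnegative and is supported on a set of $\lambda$-measure at most $4\alpha$. Then*
$$\mathbb E_{v\sim\lambda}\|F(v)\|_1\le\frac{C\sqrt m\,(\log m)^{5/2}}{\sqrt{\log(1/\alpha)}}+\frac Cm .$$

*Proof.* The uniform measure on $\Omega$ is the image of the standard Gaussian measure under a $1$-Lipschitz map. Gaussian isoperimetry [15] and the coarea formula therefore give, for smooth $h$,
$$\Pr(h>t)\le p\le\tfrac14\quad\Longrightarrow\quad\mathbb E(h-t)_+\le\frac{C\,\mathbb E|\nabla h|}{\sqrt{\log(1/p)}}.\tag{6.1}$$

Fix a coordinate $j$, and put $f=F_j\circ v_1$, $h=H_j$, $b=\mathbb E|f-h|$, and $t=b/(4\alpha)$. Markov's inequality outside the support of $f$ gives $\Pr(h>t)\le8\alpha$. On that support, $f\le(h-t)_++t+|f-h|$. Hence (6.1) gives
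$$\mathbb Ef\le\mathbb E(h-t)_++2b\le\frac{C\,\mathbb E|\nabla h|}{\sqrt{\log(1/\alpha)}}+2b .$$
Sum over $j$ and apply part 3 of Proposition 6.1. ∎

*Proof of Theorem 1.3.* As in [18], we pass to uniform weights by copying points. Put $M=m^m|V|$, and replace each $v\in V$ by $1+\lfloor M\lambda(v)\rfloor$ copies at mutual distance zero. Let $n$ be the total number of copies. Then
$$M\le n\le2M,\qquad m\log m\le\log n\le Cm\log m .\tag{6.2}$$
The set $\widetilde A$ of copies of $A\subseteq V$ satisfies
$$M\lambda(A)\le|\widetilde A|\le M\lambda(A)+|A| .\tag{6.3}$$
Put $\alpha=s/n$. If the constant $c$ in the theorem is small, then $e^{-m}\le\alpha\le1/32$.

*The capacities.* Consider the linear program, indexed by sets with $0<|S|\le2s$,
$$\text{maximize }\sum_St_S|S|\quad\text{subject to}\quad t_S\ge0,\qquad\sum_St_S|\mathbf 1_S(x)-\mathbf 1_S(y)|\le d(x,y)\quad\text{for all }x,y.$$
A set with $t_S>0$ cannot separate two copies of one point. So $S=\widetilde A$ for some $A\subseteq V$, and $\lambda(A)\le2s/M\le4\alpha$. The map $F$ with coordinates $t_S\mathbf 1_A$ satisfies the hypotheses of Lemma 6.2.

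The diameter bound gives $\|F(v)\|_1\le\mathbb E_\lambda\|F\|_1+Cm$ for every $v$. Using (6.3), Lemma 6.2, and $\log(1/\alpha)\le m$, we obtain
$$\sum_St_S|S|\le M\,\mathbb E_\lambda\|F\|_1+\sum_{v\in V}\|F(v)\|_1\le\frac{Cn\sqrt m\,(\log m)^{5/2}}{\sqrt{\log(1/\alpha)}} .$$
Linear programming duality now gives capacities $c_{xy}\ge0$ with $c(\partial S)\ge|S|$ whenever $|S|\le2s$, and
$$\sum_{\{x,y\}}c_{xy}\,d(x,y)\le\frac{Cn\sqrt m\,(\log m)^{5/2}}{\sqrt{\log(1/\alpha)}} .\tag{6.4}$$
In particular $\Phi_{2s}\ge1$.

*The vectors.* Put $c_0=c_*/50$. By part 2 of Proposition 6.1, the preimage under $v_1$ of a $d$-ball of radius $c_0m$ lies in a Euclidean ball of radius $\sqrt m/20$. Its measure is at most $(\sqrt{2\pi e}/40)^m\le e^{-2m}$. By (6.3), every such $d$-ball contains at most $M(e^{-2m}+m^{-m})\le s/2$ copies.

For $a\ge1$, choose vectors with
$$\langle z_x,z_y\rangle=\frac1n\exp\Bigl(-\frac{a\,d(x,y)}{c_0m}\Bigr).$$
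They exist because a Gaussian kernel on Hilbert space is positive semidefinite. Their squared distances are an increasing concave function of $d$ that vanishes at zero, and they are at most $2/n$. Since $|z_x|^2=1/n$, all triangle inequalities hold, including those through the origin. By (6.2) and (6.4),
$$\sum_{\{x,y\}}c_{xy}|z_x-z_y|^2\le\frac{2a}{c_0mn}\sum_{\{x,y\}}c_{xy}\,d(x,y)\le\frac{Ca(\log\log n)^3}{\sqrt{\log n\,\log(1/\alpha)}} .\tag{6.5}$$

Take $a=1$. Outside the ball of radius $c_0m$ around $x$, we have $|z_x-z_y|^2\ge2(1-e^{-1})/n>|z_x|^2$. So (1.2) holds, and (6.5) gives the bound on $\mathrm{SPR}_s$.

Finally take $a=\log(2/\alpha)$. Then
$$\sum_y\langle z_x,z_y\rangle\le\frac{s/2+ne^{-a}}n=s|z_x|^2,$$
so (1.1) holds. For $s=\lfloor n/32\rfloor$ the number $a$ is bounded, and (6.5) gives the bound on $\mathrm{SDP}_s$. ∎
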